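# Additive or Hard: Minimax Regret for Adversarial Bandits with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial $k$-armed bandits in which the outcome of each pull is fed to a known machine that charges a state-dependent cost. The machine may have infinitely many states and need never forget. We ask only that it have bounded span: its starting state changes the total cost of any input sequence by a bounded amount. We determine the minimax policy regret of every such machine, up to a logarithmic factor, under a nondegeneracy condition that is automatic when the loss contains an ordinary adversarial term. If the total cost is within a constant of a sum of per-outcome costs, the regret is $\Theta(\sqrt{kT})$. Otherwise it is $\widetilde\Theta(k^{1/3}T^{2/3})$. No continuity, monotonicity or decay of memory is assumed. The lower bound makes each arm an optimally controlled trajectory of a hidden control problem, so that a learner who changes arms pays Bellman gaps. We also classify nondegenerate, strongly connected, aperiodic finite-state machines, where linear regret is the only further possibility. Finally, we show that the nondegeneracy condition cannot be removed.

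## 1. Introduction

In the adversarial bandit problem, a learner pays the sum of the losses it selects, and the minimax regret is $\Theta(\sqrt{kT})$ (Auer et al. 2002, Audibert and Bubeck 2009). In many applications the selected outcomes first pass through a system with a state. Energy from the chosen source enters a battery, and a cost arises only when the battery is empty. A command from the chosen controller enters a dynamical system and affects all later costs. The appropriate measure is then policy regret, which compares the learner with the system that would have resulted from using one arm throughout (Arora et al. 2012).

Such a state can change the order of the regret. Switching costs raise it to $\widetilde\Theta(k^{1/3}T^{2/3})$ (Dekel et al. 2014a). Dekel et al. (2014b) studied losses that are a known function of the last few outcomes. They proved that the minimum and the maximum are *hard*, with regret $\widetilde\Theta(T^{2/3})$, and that linear functions are *easy*, with regret $\widetilde\Theta(\sqrt T)$. They left open which losses are hard. The question extends well beyond sliding windows, since a battery can remember an outcome indefinitely. To our knowledge, no general criterion is available for systems with unbounded memory, and rates strictly between $\sqrt T$ and $T^{2/3}$ have not been excluded.

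A general lower bound faces two obstacles. First, the adversary must make switching expensive without giving the learner anything to exploit. With unbounded memory, a perturbation placed in one round affects all later rounds, so perturbations cannot be analyzed one at a time. Second, the learner sees its own state and can wait for a moment when switching is cheap. Our main observation is that Bellman optimality removes the first obstacle exactly. If every arm follows the optimal controller of one hidden control problem, then any way of splicing arms is a feasible control and cannot beat a single arm. This leads to the question:

> *Does every interaction between outcomes act as a switching cost, however long the memory?*

Our contributions are as follows.

- **We give an adversary for arbitrary machines (Section 3).** It converts an instance of the bandit problem with switching costs into an instance for the given machine. The learner's excess cost is an exact sum of nonnegative Bellman gaps and an ordinary regret term.
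- **We prove a dichotomy (Section 4).** Every bounded-span machine that is *chargeable* (Definition 2) is either additive and easy, or non-additive and hard. In particular, adding any bounded-span stateful cost to the standard bandit problem either leaves its rate unchanged or raises it to $\widetilde\Theta(k^{1/3}T^{2/3})$.
- **We examine both hypotheses (Section 5).** For strongly connected, aperiodic finite-state machines, unbounded span forces linear regret. Without chargeability, a non-additive machine can be easy.

**Table 1.** Regret for stateful losses. Constants depend on the machine.

| Source | Loss | Memory | Regret |
|---|---|---|---|
| Arora et al. (2012) | any | bounded | $\widetilde O(T^{2/3})$ |
| Dekel et al. (2014a) | switching costs | one round | $\widetilde\Theta(k^{1/3}T^{2/3})$ |
| Dekel et al. (2014b) | minimum, maximum | one round | $\widetilde\Omega(T^{2/3})$ |
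| Cesa-Bianchi et al. (2022) | sums of delayed parts | bounded | $O(\sqrt{kT})$ |
| **Theorem 1** | additive, chargeable, bounded span | unbounded | $\Theta(\sqrt{kT})$ |
| **Theorems 1 and 2** | non-additive, chargeable, bounded span | unbounded | $\widetilde\Theta(k^{1/3}T^{2/3})$ |

## 2. Problem Setup

A *machine* has an outcome set $\Sigma$, a state set $\mathcal Q$, an initial state $q_1$, transitions $(q,y)\mapsto q\cdot y$, and costs $g(q,y)\in[0,1]$. Both sets are arbitrary. For a finite word $w$ over $\Sigma$, let $q\cdot w$ be the state reached from $q$, and let $J(q,w)$ be the total cost on the way. Write $C(w)=J(q_1,w)$. The *span* is
$$B=\sup_{w}\ \sup_{q,q'}|J(q,w)-J(q',w)|.$$
For all words $h,w$, it gives
$$|C(hw)-C(h)-C(w)|\le B.\tag{1}$$

There are $k\ge2$ arms and $T$ rounds. An adversary fixes outcomes $u_t(x)\in\Sigma$ in advance. In round $t$, the learner selects $X_t\in[k]$ and observes $Y_t=u_t(X_t)$. The learner knows the machine. The minimax policy regret is
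$$R(k,T)=\inf_{\text{learner}}\ \sup_u\Big\{\mathbb E\,C(Y_{1:T})-\min_{x\in[k]}C(u_{1:T}(x))\Big\}.$$
Outcomes determine costs, so our lower bounds also hold when only costs are observed.

**Definition 1.** A machine is *additive* if there is $\phi:\Sigma\to\mathbb R$ with $\sup_w|C(w)-\sum_i\phi(w_i)|<\infty$.

**Definition 2.** A machine is *chargeable* if there are $a,b\in\Sigma$, an integer $l\ge0$, and a finitely supported $\lambda:\Sigma^l\to\mathbb R$ such that, for every state $q$,
$$q\cdot aw=q\cdot bw\ \text{ whenever }\lambda(w)\ne0,\qquad \sum_w\lambda(w)\,[J(q,aw)-J(q,bw)]=1 .$$

Chargeability lets the adversary bill an arm a prescribed small amount without knowing the state and without a lasting effect on it.

**Proposition 1 (Examples).**

(a) *Direct losses.* Take any machine and any $\varepsilon\in(0,1)$. Let outcomes be pairs $(y,c)\in\Sigma\times[0,1]$, with transition $q\cdot y$ and cost $(1-\varepsilon)g(q,y)+\varepsilon c$. The new machine is chargeable, has span at most $B$, and is additive exactly when the original is.

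(b) *Windows.* If the state is the word of the last $m$ outcomes, then $B\le m$, and the machine is additive or chargeable.

(c) *Batteries.* Let $\mathcal Q=[0,\kappa]$ with $\kappa\ge1$, let $\Sigma=[-1,1]$, and set $q\cdot y=\min\{\kappa,(q+y)^+\}$ and $g(q,y)=(-q-y)^+$. This machine has $B\le\kappa$, is chargeable, and is not additive.

We compare with the bandit problem with switching costs. There the losses $\theta_t(x)\in[0,1]$ are fixed in advance, the learner observes $\theta_t(X_t)$, and each change of arm costs $1$. Let $\mathsf S(k,n)$ be its $n$-round minimax regret. Dekel et al. (2014a, Theorem 2) prove that, for $n\ge\max\{k,6\}$,
$$\mathsf S(k,n)\ge \frac{k^{1/3}n^{2/3}}{100\log_2 n}-1.\tag{2}$$
We subtract $1$ because they count the first round as a switch.

## 3. Adversary Design

Fix a chargeable, non-additive machine with $B<\infty$. We replace its cost by a normal form, define a control problem for that form, and let every arm follow the optimal controller.

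**Normal form.** Let $\mathcal A$ be a finite alphabet. We write $U^j$ for a uniform word in $\mathcal A^j$ and $U=U^1$. Different occurrences within one word are independent. For a function $F$ on $\mathcal A^n$, let $\nabla_iF$ be $F$ minus its average over coordinate $i$. An integer $r\ge1$ is a *lag* of $K:\mathcal A^*\to\mathbb R$ if $\nabla_i\nabla_{i+r}K\not\equiv0$ on $\mathcal A^n$ for some $n$ and $i$. Let $R_K$ be the minimax regret when outcomes lie in $\mathcal A$ and $K$ replaces $C$.

**Lemma 1 (Normal form).** There are a finite $\mathcal A\subseteq\Sigma$, an integer $d\ge1$, a constant $D$, and $K:\mathcal A^*\to\mathbb R$ such that $R(k,T)\ge R_K(k,\lceil T/d\rceil)-8B$ and the following hold.

- **(K1)** $K(\varnothing)=0$ and $\mathbb EK(Uw)=\mathbb EK(wU)=K(w)$.
- **(K2)** $|K(hw)-K(h)-K(w)|\le D$.
- **(K3)** $K$ has lags, and their greatest common divisor is $1$.
- **(K4)** There are $a,b\in\mathcal A$ and $\lambda:\mathcal A^l\to\mathbb R$ with $\sum_w\lambda(w)[K(haw)-K(hbw)]=1$ for all $h$. If $\lambda(w)\ne0$, then $K(hawz)-K(hbwz)$ does not depend on the word $z$.

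From now on we work with $K$ and a horizon $n$. The construction uses an integer $L\ge l$ and small constants $\eta,\mu>0$. They depend only on $K$ and are fixed in Appendices B and C.

**Controls.** Give functions on $\mathcal A\times\mathcal A^L$ the inner product and norm $\|\cdot\|$ of the uniform distribution. A *control* is a function $\alpha(v,w)$ whose average over $v$ is zero for each $w$. One control is
$$\psi(v,w)=|\mathcal A|^{l+1}\lambda(w_{1:l})\big(\mathbf 1\{v=a\}-\mathbf 1\{v=b\}\big).$$
For a control $\alpha$ and $\vartheta\in[0,1]$, set
$$p_{\alpha,\vartheta}=1-\eta\alpha+\Big(\frac\eta2\|\alpha\|^2+\mu\vartheta\Big)\psi .$$
The term $-\eta\alpha$ tilts the next outcome. The multiple of $\psi$ bills a quadratic price for the tilt, together with the loss $\mu\vartheta$.

**Value function.** Put $V(h)=K(h)$ for $n-L\le|h|\le n$. For $|h|<n-L$, define recursively
$$\alpha_h(v,w)=V(hvw)-\mathbb EV(hUw),\qquad V(h)=\frac12\mathbb EV(hU)+\frac12\Big[\mathbb EV(hU^{L+1})-\frac\eta2\|\alpha_h\|^2\Big].\tag{3}$$
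Lemma 7 shows that $p_{\alpha_h,\vartheta}$ takes values in $[1/2,3/2]$.

> **Construction 1.** *Input:* losses $\theta_t(x)\in[0,1]$ for $t\le n-L$. In each round $t\le n$ that is not locked:
>
> 1. If $t\le n-L$, toss a fair coin and call the round a *test* on heads. In every other case call it *free*.
> 2. In a free round, give each arm an independent uniform outcome.
> 3. In a test, draw a uniform $W\in\mathcal A^L$. Independently for each arm $x$, with $\alpha=\alpha_{u_{<t}(x)}$, set $u_t(x)=v$ with probability $p_{\alpha,\theta_t(x)}(v,W)/|\mathcal A|$. Then *lock* rounds $t+1,\dots,t+L$ and give every arm the word $W$ in those rounds.

The table $u$ is generated without reference to the learner. Each arm uses the control that is optimal for its own history. A learner with a spliced history may therefore receive a control computed for the wrong state.

## 4. Theoretical Guarantee

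### 4.1. Upper Bound

The upper bounds follow from (1) and standard bandit algorithms.

**Theorem 1 (Upper bounds and the additive case).** Let $B<\infty$ and $T\ge k$. Then
$$R(k,T)\le(6+2B)\,k^{1/3}T^{2/3}.$$
If the machine is additive, then $R(k,T)\le2\sqrt{2kT}+2B$. If it is additive and chargeable, then also $R(k,T)\ge c\sqrt{kT}-2B$ for some $c>0$ depending only on the machine.

### 4.2. Lower Bound

Let $I_t$ indicate that round $t$ is a test. In a test, define the *Bellman gap*
$$\Gamma_t=\frac\eta2\big\|\alpha_{u_{<t}(X_t)}-\alpha_{Y_{<t}}\big\|^2 .$$
Put $\Gamma_t=0$ in other rounds, and let $\Gamma=\sum_t\Gamma_t$.

**Lemma 2 (Exact decomposition).** Under Construction 1, every learner satisfies
$$\mathbb EK(Y_{1:n})=V(\varnothing)+\mathbb E\Gamma+\mu\,\mathbb E\sum_{t\le n-L}I_t\theta_t(X_t).$$

A fixed arm has $\Gamma=0$, so no learner can profit from the controls. The next lemma shows that switching must be paid for.

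**Lemma 3 (Gaps pay for switches).** Let $\mathrm{Sw}$ be the number of changes of arm in rounds $1,\dots,n-L$. There is $c_1$, independent of $k,n,\theta,\mu$ and the learner, such that
$$\mathbb E\,\mathrm{Sw}\le c_1(1+\mathbb E\Gamma).$$

An individual switch can be free, so the proof is amortized. Playing an arm that has not been played recently produces a gap in expectation. A learner that alternates among recently played arms must, with constant probability and within constant time, either produce a gap or settle on one arm.

**Theorem 2 (Lower bound).** For every chargeable, non-additive machine with $B<\infty$, there are constants $c,c',d,L>0$ such that, for all $k\ge2$ and $T>dL$,
$$R(k,T)\ge c\,\mathsf S\big(k,\lceil T/d\rceil-L\big)-c'.$$

Combining Theorems 1 and 2 with (2) gives the classification.

**Corollary 1 (Dichotomy).** Fix a chargeable machine with $B<\infty$. There is $T_0$ such that the following holds for all $k\ge2$ and $T\ge T_0k$. If the machine is additive, then $R(k,T)=\Theta(\sqrt{kT})$. Otherwise
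$$\Omega\big(k^{1/3}T^{2/3}/\log T\big)\le R(k,T)\le O\big(k^{1/3}T^{2/3}\big).$$

**Remark 1.** By Proposition 1, the corollary covers every bounded-span machine combined with direct losses of any positive weight. It also shows that minimizing the shortage of a battery is hard. For windows, it shows that the hard losses are exactly the non-additive ones, which answers the question of Dekel et al. (2014b) when outcomes are observed. Theorem 2 is a reduction, so the sharper lower bound on $\mathsf S$ of Gan (2026) transfers as well.

## 5. Extension to Unbounded Span and to Non-Chargeable Machines

### 5.1. Finite-State Machines

For finite-state machines we can remove the span assumption.

**Theorem 3 (Finite-state classification).** Let $\mathcal Q$ be finite, with a strongly connected and aperiodic transition graph.

(a) If some word $w$ fixes two states $q,q'$ and $J(q,w)\ne J(q',w)$, then $R(k,T)=\Theta(T)$ for large $T$. Otherwise $B\le|\mathcal Q|^2$.

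(b) Suppose that no such word exists and that the machine is chargeable. Let $T\ge T_0k$. If there are functions $\phi,H$ with
$$g(q,y)=\phi(y)+H(q\cdot y)-H(q)\quad\text{for all }q,y,$$
then $R(k,T)=\Theta(\sqrt{kT})$. If there are none, then $R(k,T)=\widetilde\Theta(k^{1/3}T^{2/3})$.

### 5.2. A Non-Additive Machine That Is Easy

The *streak machine* has outcomes $y_t\in\{0,1\}$ and states in $[0,2]$, with $z_0=0$ and $z_t=y_t(1+z_{t-1}/2)$. Its cost in round $t$ is $z_t/2$.

**Theorem 4 (Chargeability is needed).** The streak machine has $B\le1$ and is not additive, yet $R(k,T)\le\sqrt{12kT\ln k}$.

By Proposition 1(a), this machine becomes hard once direct losses are added. A mixture of two easy losses can therefore be hard.

## 6. Conclusion

For chargeable machines of bounded span, additivity alone decides between the $\sqrt T$ and $T^{2/3}$ rates, regardless of how long the machine remembers. Our lower-bound constants depend on the machine and are not explicit. We have not classified the non-chargeable machines, and Theorem 4 shows that they need a different criterion. It also remains open which additive machines stay easy when only costs are observed.

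## References

- Abernethy J, Lee C, Tewari A (2015) Fighting bandits with a new kind of smoothness. *NeurIPS*.
- Arora R, Dekel O, Tewari A (2012) Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.
- Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).
- Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39(4).
- Björklund M, Hartnick T (2011) Biharmonic functions on groups and limit theorems for quasimorphisms along random walks. *Geom. Topol.* 15.
- Bradley RC (1983) On the ψ-mixing condition for stationary random sequences. *Trans. Amer. Math. Soc.* 276.
- Brier GW (1950) Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.
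- Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. *NeurIPS*.
- Cesa-Bianchi N, Cesari T, Colomboni R, Gentile C, Mansour Y (2022) Nonstochastic bandits with composite anonymous feedback. *JMLR* 23.
- Cesa-Bianchi N, Cesari T, Colomboni R, Esposito E, Fusco F, Koren T (2026) The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.
- Dekel O, Ding J, Koren T, Peres Y (2014a) Bandits with switching costs: $T^{2/3}$ regret. *STOC*. arXiv:1310.2997.
- Dekel O, Ding J, Koren T, Peres Y (2014b) Online learning with composite loss functions. *COLT*. arXiv:1405.4471.
- Gan C (2026) Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
- Liu J, Jia H (2026) Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659.
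- Wan Z, Sun X, Zhang J (2022) Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764.

## Appendix A. Related Works

**Adversarial bandits with memory.** The closest work is Dekel et al. (2014b). The plan of making a nonlinear loss imitate a switching cost through randomly timed hidden events is theirs. Their events are pairs of spikes designed for the minimum and maximum of two outcomes. Cesa-Bianchi et al. (2013) study switching costs and bounded-memory adversaries. Cesa-Bianchi et al. (2022) and Wan et al. (2022) study losses that are spread additively over later rounds. Our $T^{2/3}$ upper bound uses the batching of Arora et al. (2012).

**Classification theorems.** Regret rates have been classified for finite partial monitoring (Bartók et al. 2014) and for feedback graphs with switching costs (Cesa-Bianchi et al. 2026). Those results vary what the learner observes. We fix the feedback and vary how outcomes are turned into costs.

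**Techniques.** Inequality (1) says that $C$ is a quasimorphism. Passing to a representative that satisfies (K1) is a known device for quasimorphisms on groups (Björklund and Hartnick 2011). Lemma 4 is in the spirit of zero–one laws for mixing coefficients (Bradley 1983). The quadratic price in Construction 1 is a proper scoring rule (Brier 1950). The span bound in Proposition 1(b) is the coalescence argument of Liu and Jia (2026, Lemma 1).

## Appendix B. Detailed Proofs

**Proof of Proposition 1.** (a) Take $a=(y,1)$, $b=(y,0)$, $l=0$ and $\lambda=1/\varepsilon$. The other claims are immediate.

(b) Two runs on the same word are in the same state after $m$ letters, so $B\le m$.

In a two-sided infinite sequence, changing one coordinate changes at most $m+1$ costs. Call their total change the *effect*. Two coordinates *interact* if the effect of changing one can depend on the other. This relation is symmetric. If no coordinates interact, changing letters one at a time shows that the machine is additive.

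Otherwise, let $r\le m$ be the largest distance between interacting coordinates. There are letters $a,b$ and words $w,w'\in\Sigma^m$ differing only in position $r$ such that
$$[J(q,aw)-J(q,bw)]-[J(q,aw')-J(q,bw')]\ne0$$
for some $q$. Every coordinate of $q$ is at distance more than $r$ from that position, so this quantity does not depend on $q$. Also $q\cdot aw=q\cdot bw=w$, and likewise for $w'$. Rescaling gives Definition 2.

(c) For two battery levels, the difference of the shortages in a round is at most the decrease in the distance between the levels. Hence $B\le\kappa$. For chargeability, take $a=-1$, $b=0$, and the single word $w$ consisting of $\lceil\kappa\rceil$ copies of $-1$. The average costs of the sequences $1,1,\dots$ and $-1,-1,\dots$ are $0$ and $1$. The alternating sequence has average cost $0$, so the machine is not additive. ∎

**Proof of Theorem 1.** The standard $j$-round bandit problem with losses in $[0,1]$ admits regret $2\sqrt{2kj}$ (Abernethy et al. 2015, Corollary 3.2). For $j\ge k$ its minimax regret is $\Omega(\sqrt{kj})$, even with binary losses (Auer et al. 2002, Theorem 5.1).

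Split the horizon into $j=\lceil T/\tau\rceil$ batches of length at most $\tau=\lceil(T/k)^{1/3}\rceil$. Play one arm per batch, and report the loss $C(w)/\tau$, where $w$ is the word observed in the batch. These losses are fixed in advance. By (1), the regret is at most
$$2\tau\sqrt{2kj}+2B(j-1)\le4\sqrt{kT\tau}+2BT/\tau\le(6+2B)k^{1/3}T^{2/3}.$$

Now let the machine be additive. By (1), $|C(w^j)-jC(w)|\le jB$. Dividing by $j$ and letting $j\to\infty$ gives
$$\phi(y)=\lim_j C(y^j)/j\in[0,1],\qquad\Big|C(w)-\sum_i\phi(w_i)\Big|\le B.\tag{4}$$
The regret is therefore within $2B$ of the standard regret for the losses $\phi(u_t(x))$.

For the lower bound, it remains to check that $\phi$ is not constant. If the machine is chargeable, then from every state some pair $aw,bw$ reaches a common state with costs differing by at least $1/\|\lambda\|_1$. Concatenating such pairs gives words of equal length whose costs differ arbitrarily much. So $\phi$ is not constant. ∎

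**Proof of Lemma 1.** By (1) and Fekete's lemma, $\phi(y)=\lim_jC(y^j)/j$ exists. The machine is not additive, so some word violates the inequality in (4). Let $\mathcal A$ contain the letters of this word and those used in Definition 2. The argument for (4) shows that $C$ is not additive on $\mathcal A^*$ either.

Let $e_j=\mathbb EC(U^j)$. By (1), $e_j$ is within $B$ of a linear function of $j$. Consider
$$\frac1{r^2}\sum_{i,j=1}^r\big[\mathbb EC(U^iwU^j)-e_{i+|w|+j}\big].$$
Each summand is within $4B$ of $C(w)-e_{|w|}$. Along a diagonal subsequence of $r\to\infty$, these averages converge for all $w\in\mathcal A^*$ to a limit $K_0(w)$ with
$$|K_0(w)-C(w)+e_{|w|}|\le4B.\tag{5}$$
Shifting $i$ or $j$ by one changes the average by $O(1/r)$, so $K_0$ satisfies (K1). It satisfies (K2) with $D=14B$ by (1) and (5). It satisfies (K4) because $C$ does and this property survives averaging.

Write the Hoeffding decomposition $K_0(w)=\sum_S\Phi_S(w_S)$ under the uniform distribution. By (K1), the component $\Phi_S$ does not depend on $|w|$ and is invariant under translations of $S$. Moreover,
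$$\nabla_i\nabla_jK_0=\sum_{S\ni i,j}\Phi_S .$$
If $K_0$ had no lag, (5) would make $C$ additive on $\mathcal A^*$. Let $d$ be the greatest common divisor of the lags. Every nonzero component then lies in a single residue class modulo $d$.

Define $K(w)=\mathbb EK_0(w_1U^{d-1}w_2U^{d-1}\cdots w_{|w|}U^{d-1})$. This function inherits (K1) and (K2). Its lags are those of $K_0$ divided by $d$, which gives (K3). For every word $y$,
$$K_0(y)=K(y_1y_{1+d}y_{1+2d}\cdots)+\text{a function of the other coordinates}.\tag{6}$$
Apply (6) to $hawz$ and $hbwz$ with $d$ dividing $|h|$. The last term cancels in their difference. This gives (K4) for $K$, with $\lambda$ pushed forward under $w\mapsto w_dw_{2d}\cdots$.

Finally, let the adversary give all arms one fixed letter outside rounds $1,1+d,1+2d,\dots$. Then (5) and (6) yield $R(k,T)\ge R_K(k,\lceil T/d\rceil)-8B$. ∎

**Proof of Lemma 2.** Write $h\sim h'$ if $|h|=|h'|$ and $K(hz)-K(h'z)$ does not depend on $z$. This relation is preserved by appending a common word. Backward induction in (3) shows that
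$$h\sim h'\quad\Longrightarrow\quad V(h)-V(h')=K(h)-K(h')\ \text{ and }\ \alpha_h=\alpha_{h'},\tag{7}$$
whenever these quantities are defined. By (K4), $hawz\sim hbwz$ when $\lambda(w)\ne0$. Hence $\langle\psi,V(h\,\cdot)\rangle=1$.

Every control satisfies $\langle\alpha,V(h\,\cdot)\rangle=\langle\alpha,\alpha_h\rangle$. Completing the square gives
$$\langle p_{\alpha,\vartheta},V(h\,\cdot)\rangle=\Big[\mathbb EV(hU^{L+1})-\frac\eta2\|\alpha_h\|^2\Big]+\frac\eta2\|\alpha-\alpha_h\|^2+\mu\vartheta.\tag{8}$$

Consider an unlocked round $t\le n-L$, and condition on everything drawn earlier. The arm $X_t$ is chosen before the coin is tossed. In a free round, $Y_t$ is uniform. In a test, $(Y_t,W)$ has density $p_{\alpha,\vartheta}$ with $\alpha=\alpha_{u_{<t}(X_t)}$ and $\vartheta=\theta_t(X_t)$.

By (3) and (8), the expected change in the value of the learner's history, up to the next unlocked round, is the conditional expectation of $\Gamma_t+\mu I_t\theta_t(X_t)$. In unlocked rounds $t>n-L$, the expected change is zero by (K1). Summing proves the lemma. ∎

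**Proof of Lemma 3.** Take $m,m',N,\delta$ from Lemma 6, and set
$$M=L+N+m',\qquad \rho=(2|\mathcal A|^2)^{-M},\qquad\gamma=\frac\eta2|\mathcal A|^{-L-1}(\delta/4)^2 .$$
Condition on the learner's random seed, so that $X_t$ is a function of $Y_{<t}$. Let $\mathcal G_s$ contain everything drawn before round $s$, including the word $W$ of any earlier test. We use two facts.

- **(F1)** Given $\mathcal G_s$, prescribe that the unlocked rounds among at most $M$ rounds starting at $s$ are free, except possibly for a test in the last one. Also prescribe the outcomes of at most two arms in each free round. This event has probability at least $\rho$.
- **(F2)** Fix the learner's history at a test. Of two separated histories for the selected arm, at least one gives $\Gamma_t\ge\gamma$. This follows from Lemma 7(b) and the triangle inequality.

*Step 1: fresh arms.* Call a round $t$ with $M<t\le n-L$ *fresh* if $X_t\notin\{X_{t-m},\dots,X_{t-1}\}$. Put $s=t-m-L$. Given $\mathcal G_s$, fix a possible value $y$ of $Y_{<t}$ that makes $t$ fresh, and let $x$ be the arm it selects.

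Prescribe no tests in rounds $s,\dots,t-1$, a test at $t$, and the observations $y$. Also prescribe that arm $x$ agrees with $y$ in rounds $s,\dots,t-m-1$. Any earlier lock has ended by round $t-m$, and arm $x$ is unobserved in rounds $t-m,\dots,t-1$. We may therefore give it either word of Lemma 6(a) in those rounds. By (F1) and (F2),
$$\mathbb E[\Gamma_t\mathbf 1\{Y_{<t}=y\}\mid\mathcal G_s]\ge\rho\gamma\ge\rho\gamma\,\mathbb P(Y_{<t}=y\mid\mathcal G_s).$$
Summing over $y$ gives
$$\mathbb E\Gamma_t\ge\rho\gamma\,\mathbb P(t\text{ is fresh}).\tag{9}$$

*Step 2: settling.* Tile rounds $M+1,\dots,n-L$ by blocks of length $M$, leaving a remainder of fewer than $M$ rounds. A *run* is a sequence of $m$ consecutive equal actions. Let $E_i$ be the event that block $i$ contains a fresh round or a run. Let $\Gamma^{(i)}$ be the sum of the gaps in the block, and let $s$ be its first round. We claim that
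$$\mathbb P(E_i\mid\mathcal G_s)+\gamma^{-1}\mathbb E[\Gamma^{(i)}\mid\mathcal G_s]\ge\rho.\tag{10}$$

Let $\mathcal X=\{X_{s-m},\dots,X_{s-1}\}$, and let $s'\le s+L$ be the first unlocked round from $s$ on. The histories $h_x=u_{<s'}(x)$ are determined by $\mathcal G_s$. Apply Lemma 6(b) to $(h_x)_{x\in\mathcal X}$ to obtain $z$, and fix any $y\in\mathcal A^{m'}$.

Consider the scenario in which the $|z|+m'$ rounds starting at $s'$ are free and the learner observes $zy$. It fits inside the block and determines the learner's actions up to its end. If these actions include an arm outside $\mathcal X$, the first such round is fresh. In that case, or if they include a run, (F1) gives $\mathbb P(E_i\mid\mathcal G_s)\ge\rho$.

Otherwise, the last $m'$ actions form a sequence $x\in\mathcal X^{m'}$ with no run. Lemma 6(b) supplies $t$ and an admissible $y'$. Follow the scenario up to position $t$ of $y$, and place a test there. Arm $x_t$ may have shown either $zy'$ or $zy_{<t}$, since both are consistent with the learner's observations. The two resulting histories are separated. By (F1) and (F2), $\mathbb E[\Gamma^{(i)}\mid\mathcal G_s]\ge\rho\gamma$. This proves (10).

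*Step 3: amortization.* Let $F_i$ count the fresh rounds in block $i$. Let $O_i$ indicate that the $m$ actions preceding the block do not form a run. The first switch after a run is fresh. Hence block $i$ contains at most $M(O_i+F_i)$ switches, and
$$O_{i+1}\le F_i+O_i(1-\mathbf 1_{E_i}).$$
By (10),
$$\mathbb EO_{i+1}\le\mathbb EF_i+(1-\rho)\mathbb EO_i+\gamma^{-1}\mathbb E\Gamma^{(i)}.$$
Summing over $i$ gives $\rho\sum_i\mathbb EO_i\le1+\sum_i\mathbb EF_i+\gamma^{-1}\mathbb E\Gamma$. By (9), $\sum_i\mathbb EF_i\le\mathbb E\Gamma/(\rho\gamma)$. At most $2M$ of the rounds $1,\dots,n-L$ lie outside the blocks, and the lemma follows. ∎

**Proof of Theorem 2.** Let $n=\lceil T/d\rceil$ and fix a learner for the $K$-game. All sums over $t$ below range over $t\le n-L$.

*Step 1: simulation.* We show that the learner's interaction with Construction 1 can be simulated from bandit feedback on $\theta$.

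First generate a table $\tilde u$ from Construction 1 with $\theta=0$. Obtain $u$ from $\tilde u$ by independent random relabelings. For each test $t$ and arm $x$, move probability mass $\mu\theta_t(x)\psi(a,W)/|\mathcal A|$ from the outcome $b$ to the outcome $a$, in the opposite direction if this number is negative. By (12) and Lemma 7(a), each outcome has mass at least $3/(4|\mathcal A|)$, and at most $1/(4|\mathcal A|)$ is moved.

Relabelings occur only when $\lambda(W_{1:l})\ne0$. By (K4) and (7), they change no later control. Thus $u$ has the law of Construction 1 with input $\theta$. Producing $u_t(X_t)$ requires only $\theta_t(X_t)$, so the learner's actions form a legal strategy for the switching-cost problem. Consequently, there are $\theta$ and an arm $x$ such that
$$\mathbb E\,\mathrm{Sw}+\mathbb E\sum_t[\theta_t(X_t)-\theta_t(x)]\ge\mathsf S(k,n-L)-1.\tag{11}$$

*Step 2: removing the test indicators.* The number of remaining locked rounds is an irreducible, aperiodic Markov chain on $\{0,\dots,L\}$. Its stationary test probability is $\pi=1/(L+2)$. By geometric convergence, there is $\Lambda$, depending only on $L$, with
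$$\sum_{t\ge s}|\mathbb E[I_t\mid\mathcal G_s]-\pi|\le\Lambda .$$
Write $\theta_t(X_t)=\theta_t(X_1)+\sum_{s=2}^t[\theta_t(X_s)-\theta_t(X_{s-1})]$. Given the learner's seed, the $s$-th difference is $\mathcal G_s$-measurable. It is at most $\mathbf 1\{X_s\ne X_{s-1}\}$ in absolute value. Therefore
$$\Big|\mathbb E\sum_t(I_t-\pi)\theta_t(X_t)\Big|\le\Lambda(1+\mathbb E\,\mathrm{Sw}).$$

*Step 3: conclusion.* Apply Lemma 2 and Step 2 both to the learner and to the constant arm $x$. With Lemma 3, this gives
$$\mathbb E[K(Y_{1:n})-K(u_{1:n}(x))]\ge\Big(\frac1{c_1}-\mu\Lambda\Big)\mathbb E\,\mathrm{Sw}+\mu\pi\,\mathbb E\sum_t[\theta_t(X_t)-\theta_t(x)]-1-2\mu\Lambda.$$
Neither $c_1$ nor $\Lambda$ depends on $\mu$, so we may fix $\mu$ in advance with $1/c_1-\mu\Lambda\ge\mu\pi$. By (11), the right side is then at least $\mu\pi\,\mathsf S(k,n-L)-O(1)$. The table $u$ is independent of the learner's seed, so some deterministic table forces at least this regret. Lemma 1 completes the proof. ∎

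**Proof of Theorem 3.** (a) Consider the graph on $\mathcal Q^2$ with an edge $(q,q')\to(q\cdot y,q'\cdot y)$ of weight $g(q,y)-g(q',y)$ for each $y$. If no word as in the statement exists, every closed walk has weight zero. Deleting closed subwalks from an arbitrary walk gives $B\le|\mathcal Q|^2$.

Suppose such a word $w$ exists. From any state $s$, the cost of the first $t$ letters of $www\cdots$ is $t\bar J(s)+O(1)$ for some number $\bar J(s)$, and $\bar J(q)\ne\bar J(q')$. By strong connectivity and aperiodicity, two words of equal length lead from $q_1$ to $q$ and to $q'$. Changing one letter at a time, we find words $h,h'$ that differ in exactly one position and satisfy $\bar J(q_1\cdot h)<\bar J(q_1\cdot h')$.

Give the sequence $hww\cdots$ to a uniformly random arm and $h'ww\cdots$ to all the others. With probability at least $1/2$ the learner receives the second sequence, so its expected regret is $\Omega(T)$. The upper bound $T$ is trivial.

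(b) The displayed identity implies additivity by telescoping. Conversely, if the machine is additive, repeating a closed walk shows that $g(q,y)-\phi(y)$ sums to zero along it. In a strongly connected graph, such weights are differences of a potential $H$. Now apply Corollary 1. ∎

**Proof of Theorem 4.** The distance between two states at least halves in each round, which gives $B\le1$. The average costs of $00\cdots$, $11\cdots$ and $1010\cdots$ are $0$, $1$ and $1/4$. Hence the machine is not additive.

Let $s_t=1+z_{t-1}/2\in[1,2]$, computed from the learner's state. At the start of round $t$, the learner begins a new episode with probability $1/s_t$. It draws one arm per episode from exponential weights with rate $\zeta$. At the end of the episode it updates the weights with the importance-weighted value of $Z$, the sum of $z_t$ over the episode.

Define
$$b_t(x)=\sum_{j=0}^{T-t}2^{-j}u_t(x)\cdots u_{t+j}(x).$$
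Unrolling the recursion gives $\sum_tb_t(x)=2C(u_{1:T}(x))$. An episode that starts in round $t$ with arm $x$ is still running in round $t+j$ with probability
$$\prod_{i=1}^j\Big(1-\frac1{s_{t+i}}\Big)=2^{-j}u_t(x)\cdots u_{t+j-1}(x)\,\frac{s_t}{s_{t+j}} .$$
Since $z_{t+j}=u_{t+j}(x)s_{t+j}$, the conditional mean of $Z$ is $s_tb_t(x)$. The episode length is dominated by a geometric variable with parameter $1/2$, so the conditional second moment of $Z$ is at most $24$.

Let $t_e$ be the first round of episode $e$. Episodes start with conditional probability $1/s_t$, so for every arm $x$,
$$\mathbb E\sum_es_{t_e}b_{t_e}(x)=\sum_tb_t(x).$$
There are at most $T$ episodes. The second-order bound for exponential weights with nonnegative estimates now gives
$$2\,\mathbb EC(Y_{1:T})-2C(u_{1:T}(x))=\mathbb E\sum_e[Z_e-s_{t_e}b_{t_e}(x)]\le\frac{\ln k}\zeta+12\zeta kT.$$
Optimizing $\zeta$ proves the theorem. ∎

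## Appendix C. Technical Lemmas

Throughout, $K$ satisfies (K1)–(K4). The machine need not forget along any particular input. The first lemma shows that it does forget on average.

**Lemma 4 (Forgetting on average).** Let $H_j(h,w)=\mathbb EK(hU^jw)-K(h)-K(w)$ and $\beta(j)=\sup_{h,w}|H_j(h,w)|$. Then $\beta$ is nonincreasing and tends to $0$.

*Proof.* By (K1) and (K2), $|H_j|\le D$ and $H_{j+1}(h,w)=\mathbb EH_j(hU,w)$. Also $H_j$ vanishes when either argument is empty. Thus $b_j=\sup_{h,w}H_j(h,w)$ decreases to a limit $b_\infty\ge0$. It suffices to prove $b_\infty=0$, because the same argument applies to $-K$.

Fix $j\ge1$ and words $h,w$, and let $r=|h|+j+|w|$. For an integer $M$, choose $i$ uniformly from $\{0,\dots,M-1\}$, and let $P=U^{ir}$ and $Q=U^{(M-1-i)r}$. Let $Z$ be any independent random word of length $r$. The density of $PZQ$ with respect to the uniform distribution is an average of $M$ independent variables, each with mean $1$ and variance at most $|\mathcal A|^r$. Hence every function $G$ with $|G|\le2D$ satisfies
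$$|\mathbb EG(PZQ)-\mathbb EG(U^{Mr})|\le\varepsilon_M:=2D\sqrt{|\mathcal A|^r/M}.$$

Take $G(y)=K(h'yw')-K(h')-K(y)-K(w')$ for arbitrary words $h',w'$. Using (K1), we obtain
$$\big|\mathbb EK(h'PZQw')-K(h')-\mathbb EK(Z)-K(w')-H_{Mr}(h',w')\big|\le\varepsilon_M .$$
Apply this inequality three times: with $Z=hU^jw$; with $Z=hU^{j+|w|}$ and $w'$ empty; and with $Z=U^{|h|+j}w$ and $h'$ empty. Subtracting the last two from the first gives
$$b_j\ge\mathbb EH_j(h'Ph,\,wQw')\ge H_j(h,w)+H_{Mr}(h',w')-3\varepsilon_M .$$
Take the supremum over $h',w'$, let $M\to\infty$, and then take the supremum over $h,w$. This yields $b_j\ge b_j+b_\infty$, so $b_\infty=0$. ∎

For outcomes $y\in\mathcal A^r$ and actions $x\in[k]^r$, call $y'\in\mathcal A^{t-1}$ *admissible for $t$* if $y'_s=y_s$ whenever $s<t$ and $x_s=x_t$. These are the histories of arm $x_t$ that the learner cannot rule out.

**Lemma 5 (Splitting).** Let $F:\mathcal A^r\to\mathbb R$. Let $\varepsilon$ be the maximum of $\|\nabla_tF(y',\cdot)-\nabla_tF(y_{<t},\cdot)\|_\infty$ over all $t$ and all $y'$ admissible for $t$. If $x_i\ne x_j$, then
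$$\|\nabla_i\nabla_jF\|_\infty\le16r^2\varepsilon .$$

*Proof.* Write $F(w)-F(y)=\sum_{s=1}^r\Psi_s(w)$, where
$$\Psi_s(w)=F(y_{<s},w_{\ge s})-F(y_{\le s},w_{>s}).$$
Fix $s$ and an arm $c\ne x_s$. Replace $w_t$ by $y_t$ at the positions $t>s$ with $x_t=c$, in increasing order of $t$. When position $t$ is reached, both words in the definition of $\Psi_s$ have prefixes admissible for $t$. The replacement therefore changes $\Psi_s$ by at most $4\varepsilon$.

It follows that $\Psi_s$ is within $4r\varepsilon$ of a function that does not depend on any position where $c$ is played. At least one of $x_i,x_j$ differs from $x_s$. Each of the commuting operators $\nabla_i,\nabla_j$ at most doubles the supremum norm, so $\|\nabla_i\nabla_j\Psi_s\|_\infty\le16r\varepsilon$. Sum over $s$. ∎

Define $P_h(v,w)=K(hvw)-\mathbb EK(hUw)$. Given $m'$ and $\delta$, call two words $h,h'$ of equal length *separated* if $|P_h(v,w)-P_{h'}(v,w)|\ge\delta$ for some letter $v$ and some word $w$ with $|w|\le m'$.

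**Lemma 6 (Separated histories).** There are integers $m<m'$ and $N$, and a number $\delta>0$, with the following properties.

(a) For every word $h$, there are $z,z'\in\mathcal A^m$ such that $hz$ and $hz'$ are separated.

(b) For every family $(h_c)_{c\in\mathcal X}$ of at most $m$ words, there is a word $z$ with $|z|\le N$ such that the following holds. If $y\in\mathcal A^{m'}$, and $x\in\mathcal X^{m'}$ has no $m$ consecutive equal entries, then $h_{x_t}zy'$ and $h_{x_t}zy_{<t}$ are separated for some $t$ and some $y'$ admissible for $t$.

*Proof.* (a) Since $K$ has a lag, there are words $f,f'$ of equal length, a letter $v_0$, and a word $w_0$ with
$$|P_f(v_0,w_0)-P_{f'}(v_0,w_0)|=2\delta_1>0.$$
Choose $j$ with $4\beta(j)\le\delta_1$. For every $h$, the mean of $P_{hU^jf}(v_0,w_0)$ is within $2\beta(j)$ of $P_f(v_0,w_0)$, and likewise for $f'$. So some common value of $U^j$ gives a difference of at least $\delta_1$. This proves (a) with $m=j+|f|$, for any $m'\ge|w_0|$ and $\delta\le\delta_1$.

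(b) By (K3), some finite set $\mathcal R$ of lags has greatest common divisor $1$. For each $r\in\mathcal R$, fix a length $n_r$ and a position $i_r$ such that $\|\nabla_{i_r}\nabla_{i_r+r}K\|_\infty\ge2\sigma$ on $\mathcal A^{n_r}$, for a common $\sigma>0$. Choose $j$ with $4\beta(j)\le\sigma$, and put $n_0=j+\max_rn_r$.

For any word $z$, let $F=K(z\,\cdot)$ on $\mathcal A^{m'}$. Average $F$ over the coordinates outside an interval contained in $[j+1,m']$. The result is within $\beta(j)$ of $K(z)$ plus the value of $K$ on that interval. Hence $\|\nabla_i\nabla_{i+r}F\|_\infty\ge\sigma$ whenever $r\in\mathcal R$ and $n_0\le i<i+r\le m'-n_0$. Call these pairs $\{i,i+r\}$ *edges*.

Since $1$ is an integer combination of $\mathcal R$, we can fix $m'>\max\{m,|w_0|\}$ so large that some $m$ consecutive positions are connected by edges. An action sequence with no $m$ consecutive equal entries must then differ across an edge. Lemma 5 gives $t$ and an admissible $y'$ with
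$$\|\nabla_tF(y',\cdot)-\nabla_tF(y_{<t},\cdot)\|_\infty\ge\frac{\sigma}{16m'^2}=:2\delta_2 .$$

It remains to choose $z$ so that the words $h_c$ have little effect. Let $Z_i$ be the first $im'$ letters of one uniform sequence. For each $c$, the process $K(h_cZ_i)-K(h_c)-K(Z_i)$ is a martingale by (K1), and it is bounded by $D$. The expected squares of its increments sum to at most $D^2$. For any integer $N_0$, there are therefore $i<N_0$ and a value $z$ of $Z_i$ such that the functions
$$\Delta_c(w)=K(h_czw)-K(zw)-K(h_cz)+K(z),\qquad w\in\mathcal A^{m'},$$
satisfy $\sum_c\mathbb E\Delta_c(U^{m'})^2\le mD^2/N_0$.

Fix $N_0$ with $|\mathcal A|^{m'}mD^2/N_0\le(\delta_2/4)^2$. Then $\|\Delta_c\|_\infty\le\delta_2/4$ for every $c$. Replacing $F$ by $K(h_{x_t}z\,\cdot)$ lowers the bound $2\delta_2$ above by at most $4\|\Delta_{x_t}\|_\infty\le\delta_2$. This proves (b) with $N=N_0m'$ and $\delta=\min\{\delta_1,\delta_2\}$. ∎

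We now fix the parameters of Construction 1. Let $A=2\max_{v\in\mathcal A}|K(v)|+6D$. Choose $L\ge\max\{l,m'\}$, and then $\eta$ and $\mu$, so that
$$\beta(L-m')\le\frac\delta{16},\qquad128\eta D^2\le\frac\delta4,\qquad\eta A+\frac\eta2A^2\|\psi\|_\infty\le\frac14,\qquad\mu\|\psi\|_\infty\le\frac14.\tag{12}$$
The proof of Theorem 2 may decrease $\mu$ further.

**Lemma 7 (Optimal controls).** For every horizon $n$ and all words of length less than $n-L$:

(a) $\|\alpha_h\|_\infty\le A$, and hence $1/2\le p_{\alpha_h,\vartheta}\le3/2$.

(b) If $h$ and $h'$ are separated, then $\|\alpha_h-\alpha_{h'}\|_\infty\ge\delta/2$.

*Proof.* We use identity (8), whose algebraic proof does not rely on this lemma.

(a) We show by backward induction on $j$ that any two values of $V-K$ on $\mathcal A^j$ differ by at most $2D$. This is clear for $j\ge n-L$. Let $j<n-L$, and assume the claim for greater lengths. By (K2),
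$$|K(hvw)-K(hv'w)|\le2\max_{v}|K(v)|+4D.$$
Hence $\|\alpha_h\|_\infty\le A$ whenever $j\le|h|<n-L$.

Fix $h_0\in\mathcal A^j$. Let $Z$ be the continuation that Construction 1 generates for one arm with history $h_0$, with $\theta=0$ and round $j+1$ unlocked. It is well defined by the preceding bound. For any $h\in\mathcal A^j$, summing (8) as in Lemma 2 gives
$$\mathbb EK(hZ)=V(h)+G(h),\qquad G(h)=\frac\eta2\,\mathbb E\sum_{Z'}\|\alpha_{h_0Z'}-\alpha_{hZ'}\|^2,\tag{13}$$
where $Z'$ ranges over the prefixes of $Z$ that are followed by a test. Since $G(h)\ge0=G(h_0)$,
$$V(h)-V(h_0)\le\mathbb E[K(hZ)-K(h_0Z)]\le K(h)-K(h_0)+2D.$$
The words $h$ and $h_0$ were arbitrary, so the induction is complete.

(b) We first prove that $G(h)\le64\eta D^2$. Along the prefixes $Z'$ that precede unlocked rounds, consider
$$\Xi=V(hZ')-V(h_0Z')-K(h)+K(h_0)+4D.$$
By the proof of (a) and (K2), $\Xi\in[0,8D]$. At a step where the coin is tossed, put $s=\|\alpha_{h_0Z'}-\alpha_{hZ'}\|^2$. By (8), the drift of $\Xi$ is $\eta s/4$.

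A test occurs with probability $1/2$ and has density at least $1/2$. In a test, the orthogonal projection of the increment of $\Xi$ onto the controls is $\alpha_{hZ'}-\alpha_{h_0Z'}$. The increment therefore has conditional second moment at least $s/4$. For a submartingale in $[0,8D]$, the expected squared increments sum to at most $64D^2$. The total expected drift is $G(h)$, so $G(h)\le64\eta D^2$.

Thus, for each length $j$, there is a random word $Z$, whose law does not depend on $h$, such that
$$0\le\mathbb EK(hZ)-V(h)\le64\eta D^2\qquad\text{for all }h\in\mathcal A^j .$$
For $j\ge n-L$ this holds with $Z$ uniform. Apply it at length $|h|+L+1$, and then use Lemma 4. For $|w|\le m'$, we obtain
$$\big|\mathbb E\,\alpha_h(v,wU^{L-|w|})-P_h(v,w)\big|\le64\eta D^2+2\beta(L-m')\le\frac\delta4 .$$
The same bound holds for $h'$. Choosing $(v,w)$ to witness the separation gives $\|\alpha_h-\alpha_{h'}\|_\infty\ge\delta/2$. ∎
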